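# Limits of Convex Reformulations of the CTA Problem With L_2 Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Controlled tabular adjustment (CTA) protects a statistical table by publishing the closest additive table in which every sensitive cell has moved by at least its protection level. The Euclidean version is much harder in practice than the L_1 version, which has motivated a search for stronger convex formulations. We show how little this search can achieve in the worst case, already for two-way tables with fixed totals, fixed zero cells and symmetric protection levels. With $s$ sensitive cells and no cell bounds, the worst-case ratio between the optimal squared distance and the semidefinite bound lies between $\Omega(s/\log^2 s)$ and $O(s)$. A ratio $s^{1-\varepsilon}$ survives branching on the protection senses with $2^{s^{\eta}}$ leaves and sum-of-squares bounds of order $s^{\eta}$, for some $\eta=\eta(\varepsilon)>0$. Every polynomial-size linear, second-order cone or semidefinite formulation whose constraints do not depend on the weights has worst-case ratio at least $s^{1/8}$. In contrast, a compact linear program for the L_1 distance has ratio logarithmic in the table size. These results are unconditional. We also prove that approximating the squared distance within $s^{1-\varepsilon}$ is NP-hard.

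**keywords** Mixed Integer Quadratic Programming, Perspective Reformulation, Extended Formulations, Nowhere-Zero Flows, Statistical Disclosure Control, Controlled Tabular Adjustment

## 1 Introduction

A statistical agency cannot publish the exact value of a cell that reveals too much about one respondent. *Controlled Tabular Adjustment* (CTA) moves each such *sensitive* cell up or down by at least a given *protection level*. It then changes other cells so that the table still adds up, and minimizes the distance from the true table (Dandekar and Cox 2002, Castro 2006). The direction in which a sensitive cell moves is its *protection sense*. Choosing the senses is the combinatorial part of the problem.

Castro, Frangioni and Gentile (2014) studied CTA with the L_2 distance. They found that it gives more useful tables than the L_1 distance, but is far more difficult to solve. Their Perspective Reformulations (PR), which convexify the objective one cell at a time, improved the bounds considerably. Yet some instances with symmetric protection levels remained out of reach. The natural next steps are to convexify several cells together, to use semidefinite bounds, or to find a different compact formulation. One would particularly expect this to work for two-way tables, whose constraints are those of a network flow.

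In this paper we show that none of these steps gives a good worst-case bound, even for two-way tables. Let $s$ be the number of sensitive cells and $m$ the number of adjustable cells. Protection levels are symmetric throughout. The positive results assume no cell bounds, and the negative ones use fixed totals and fixed zero cells.

- For the squared L_2 distance, the gap of the semidefinite relaxation is $O(s)$ and can be $\Omega(s/\log^2 s)$. A gap $s^{1-\varepsilon}$ remains after convexifying all groups of $s^\eta$ cells and branching on the senses with $2^{s^\eta}$ leaves (Theorems 1 and 3).

- Every polynomial-size semidefinite-representable formulation whose constraints do not depend on the weights has worst-case gap at least $s^{1/8}$. For L_1, a compact linear program has gap $O(\log m)$. The two distances are thus separated without any complexity assumption (Theorems 1 and 4).

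- Approximating the squared L_2 distance within $s^{1-\varepsilon}$ is NP-hard, even with $\chi^2$ weights and levels equal to a fixed percentage of the cell values. For the L_q distance with $1<q\le\infty$, the best polynomial-time ratio is $m^{1-1/q}$ up to a factor $m^\varepsilon$, unless P = NP (Theorems 1 and 5).

- There are tables in which each sensitive cell can be protected on its own within given tolerances, while protecting all of them together exceeds a tolerance by a factor $\Omega(s/\log s)$. A factor $s$ always suffices (Corollary 6).

All the lower bounds come from one construction. Consider a path of sensitive cells whose deviations are allowed to differ only slightly from one cell to the next. The deviation cannot jump across a protection interval, so the whole path has a single sense. If the levels grow geometrically along the path, the sign of a small deviation dictates the sign of a very large one. Such "staircases" let a network enforce logical constraints that are expensive to violate.

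The closest earlier results are the following. CTA is NP-hard (Glover et al. 2008). For minimizing a Euclidean norm outside $s$ arbitrary symmetric slabs, Luo et al. (2007) proved that the semidefinite relaxation has worst-case gap $\Theta(s^2)$. On a network, a protected table is a form of nowhere-zero flow: if all arcs of a bridgeless graph have level one, deviations of at most five suffice (Seymour 1981). Chandrasekaran et al. (2025) studied this unit-level problem with integer flows and linear costs. They gave a 3-approximation for symmetric costs, and proved inapproximability for direction-dependent costs when flow values are bounded. To the best of our knowledge, polynomial lower bounds for the symmetric, unbounded problem on networks have not been published. Our unconditional results transfer to CTA the lower bounds of Grigoriev (2001), Schoenebeck (2008) and Lee et al. (2015) for Boolean problems. The new ingredient is the construction that makes this transfer possible.

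## 2 Relaxations of the CTA problem

Let $E$ be the set of adjustable cells, and $\mathcal S\subseteq E$ the set of sensitive ones. Each cell has a weight $w_e>0$, and each sensitive cell has a level $p_e>0$. The deviations $z$ from the true values must satisfy the table relations $Az=0$. We call such a $z$ *protected* if $|z_e|\ge p_e$ for all $e\in\mathcal S$. The problem is

$$\mathrm{OPT}=\min\Big\{\sum_{e\in E}w_ez_e^2\ :\ Az=0,\ \ |z_e|\ge p_e\ \ e\in\mathcal S\Big\}, \tag{1}$$

and we assume it is feasible. It is convenient to write $w_e=c_e^{-2}$ and to call $c_e$ the *tolerance* of the cell. The L_q distance is the $q$-norm of the vector $(z_e/c_e)$. Logarithms are to base two.

A *network table* is one for which $Az=0$ expresses flow conservation in a directed graph with arc set $E$. A two-way table with fixed totals is an example: rows and columns are nodes, and each adjustable cell is an arc from its row to its column. Two-way tables with one hierarchical variable are also network tables (Castro 2007).

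Conversely, every directed graph without loops gives a two-way table. Take a row for each node and a column for each arc. The column of an arc has two adjustable cells, in the rows of its endpoints, and fixed zeros elsewhere. With the totals fixed, these two cells have deviations $z_e$ and $-z_e$, and the row equations say that $z$ is a circulation. Give both cells the weight and level of the arc. This doubles $m$, $s$ and the objective of (1), and changes none of the ratios below. We therefore describe our tables as graphs.

The *gap* of a relaxation is OPT divided by its bound. The convex envelope of $z^2$ on $\{|z|\ge p\}$ is $\max\{z^2,p^2\}$, so the PR bound for (1) is $\sum_{e\in\mathcal S}w_ep_e^2$. Its gap is unbounded even for a $2\times2$ table with one sensitive cell of small weight. A stronger bound is given by the semidefinite relaxation

$$\mathrm{SDP}=\min\Big\{\sum_e w_eX_{ee}\ :\ X\succeq0,\ \ AX=0,\ \ X_{ee}\ge p_e^2\ \ e\in\mathcal S\Big\}. \tag{2}$$

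Another relaxation is modeled on the interval publication of Fischetti and Salazar-González (2003). Call $t\in\mathbb R_+^E$ *admissible* if each sensitive cell can be protected on its own within $t$, that is, if there are vectors $y^e$ with

$$Ay^e=0,\qquad y^e_e=p_e,\qquad -t\le y^e\le t\qquad e\in\mathcal S. \tag{3}$$

If $z$ is protected, then $|z|$ is admissible: take $y^e=p_ez/z_e$. Hence minimizing the L_q distance of $t$ subject to (3) is a compact convex relaxation, which we denote by (R_q). For $q=1$ it is a linear program. Also, if $X$ is feasible in (2), then

$$t_f=\sqrt{X_{ff}}\quad\text{is admissible.} \tag{4}$$

To see this, take $y^e_f=p_eX_{fe}/X_{ee}$ and use $|X_{fe}|\le\sqrt{X_{ff}X_{ee}}$.

The following guarantees are the benchmark for our lower bounds. Their proof combines standard tools and is given in the Appendix.

**Theorem 1** *Consider a feasible network table with symmetric levels and no cell bounds.*

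*(a) For each fixed rational $q\ge1$, and for $q=\infty$, one can find in polynomial time a protected table whose L_q distance exceeds the value of (R_q) by a factor $O(\log m)$ if $q=1$, and $O_q(m^{1-1/q})$ if $q>1$.*

*(b) One can find in polynomial time a protected table whose objective value in (1) is $O(s)\cdot\mathrm{SDP}$.*

## 3 Staircase instances of the CTA problem

Let $\varphi$ be a formula with $M$ clauses, each a disjunction of literals of three distinct variables. Variables take the values $1$ (true) and $-1$ (false). Add to every clause the positive literal of a new variable $x_0$. Write the four literals of clause $C$ as $\epsilon_{Ci}x_i$, with $\epsilon_{Ci}=\pm1$. When $x_0=-1$, the original clause is satisfied exactly when these four literals are not all equal.

Fix an integer $k\ge1$, and put $N=2^k$ and $L=kN$. Define

$$\pi_{jN+r}=2^j(1+r/N)\qquad 0\le j<k,\quad 0\le r\le N.$$

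Thus $\pi_0=1$, $\pi_L=N$, and

$$0<\pi_h-\pi_{h-1}\le\pi_{h-1}/N. \tag{5}$$

The graph $G(\varphi,k)$ has a *ground* node, a node for each clause, and four kinds of arcs. Only the first kind is sensitive.

- *Steps.* Each literal occurrence $(C,i)$ has its own *staircase*: a directed path of $2L+1$ arcs with levels $\pi_0,\pi_1,\dots,\pi_L,\dots,\pi_1,\pi_0$. The middle arc is its *peak*. The tolerance of a step is its level.

- *Feeders.* An arc enters each of the $L$ inner nodes before the peak, and an arc leaves each of the $L$ inner nodes after it. If $\epsilon_{Ci}=1$, the former come from node $C$ and the latter go to the ground. If $\epsilon_{Ci}=-1$, the former come from the ground and the latter go to $C$. The tolerance of a feeder is the absolute difference between the levels of the two steps that it meets.

- *Links.* The staircases of each variable, including $x_0$, are joined into a directed cycle by arcs of tolerance one. Each link goes from the last node of a staircase to the first node of the next.

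- *Slacks.* An arc $b_C$ of tolerance one goes from the ground to each clause node $C$.

The size of the instance is

$$s=\Theta(m)=\Theta(MNk). \tag{6}$$

For a circulation $z$, let $\Delta_{Ci}$ be the flow on the peak of staircase $(C,i)$ minus the flow on one end step: the first if $\epsilon_{Ci}=1$, the last otherwise. Conservation along the staircases and at node $C$ gives

$$z_{b_C}=\sum_{i\in C}\epsilon_{Ci}\Delta_{Ci}. \tag{7}$$

For an assignment $x$ of the original variables, let $u_C(x)$ be $1$ if $x$ violates $C$, and $0$ otherwise.

**Lemma 2** *(a) For every assignment $x$, satisfying or not, there is a protected circulation $z(x)$ with*

$$|z_{b_C}(x)|=4(N-1)\,u_C(x),\qquad |z_e(x)|\le3c_e\ \text{ on all arcs other than slacks.}$$

*Each $z_e(x)$ depends on at most three variables. Every step of variable $i$ has sense $x_i$, where $x_0=-1$.*

*(b) Let $\mathcal C$ be an unsatisfiable set of clauses of $\varphi$. Every protected circulation has $|z_e|\ge Nc_e/2$ on some feeder, some link, or some slack $b_C$ with $C\in\mathcal C$.*

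*Proof.* (a) If $C$ is satisfied, let $\mu_{Ci}\in\{1,2,3\}$ be the number of its four literals whose value is opposite to $\epsilon_{Ci}x_i$. If $C$ is violated, let $\mu_{Ci}=1$. On a step of level $\pi$ in staircase $(C,i)$, put the flow

$$x_i\big(1+\mu_{Ci}(\pi-1)\big).$$

Its absolute value lies in $[\pi,3\pi]$. Both end steps carry $x_i$, so we can put $x_i$ on the links of variable $i$. Conservation at the inner nodes then gives each feeder a flow of absolute value $\mu_{Ci}c_e\le3c_e$.

Define the slack flows by (7), so that $z_{b_C}=(N-1)\sum_i\epsilon_{Ci}x_i\mu_{Ci}$. If $C$ has $a\in\{1,2,3\}$ true literals, the sum is $a(4-a)-(4-a)a=0$. If it has none, the sum is $-4$. Conservation at the ground follows from conservation at all other nodes. Each flow depends only on the variables of one clause, and $x_0$ is constant.

(b) Suppose that $|z_e|<Nc_e/2$ on all the listed arcs. If two consecutive steps had opposite signs, the feeder between them would carry at least twice the smaller of their levels. By (5), this is at least $2Nc_e$, which is excluded. So each staircase has a single sign. A link carries the same flow as the two steps that it joins. Hence all steps of variable $i$ have a common sign $x_i$. Replacing $z$ by $-z$ if necessary, assume $x_0=-1$.

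End steps carry less than $N/2$ in absolute value, because links do. Peaks carry at least $N$. Therefore $x_i\Delta_{Ci}>N/2$. Some $C\in\mathcal C$ is violated by $x$, so its four literals are equal. Now (7) gives $|z_{b_C}|>2N$, a contradiction. ∎

With the weights $w_e=c_e^{-2}$, the lemma gives

$$\mathrm{OPT}\le9m\ \text{ if }\varphi\text{ is satisfiable},\qquad \mathrm{OPT}\ge N^2/4\ \text{ otherwise}. \tag{8}$$

By (6), the ratio between these values is

$$\frac{N^2}{36m}=\Theta\Big(\frac{s}{M^2k^2}\Big),\qquad\text{where } k\le\log s. \tag{9}$$

The only feasible points used below are the $z(x)$. Our lower bounds therefore remain valid under any cell bounds that allow deviations up to $4N$.

The construction also fits the usual statistical setting, in which the weight of a cell is the inverse of its value $a_e$ (the $\chi^2$ distance). Give a step of level $\pi$ the value $N\pi$. Its new tolerance $\sqrt{N\pi}$ is at least $\pi$, so Lemma 2 still holds. Replace every other arc $e$ by a path of $N^2/c_e^2$ non-sensitive arcs of value $N^2$. This length is an integer at most $N^4$, and the path has total weight $c_e^{-2}$. The number $s$ is unchanged, and (8) holds with $m$ counting the original arcs.

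Finally, for any fixed $\theta>0$, multiply all levels and flows by $\theta N$. Each sensitive cell now has level $\theta a_e$, and the ratio (9) is unaffected. If $x$ satisfies $\varphi$, the corresponding table changes no cell by more than $3\theta a_e$. In particular, it is nonnegative when $\theta\le1/3$.

## 4 Lower bounds for the CTA problem

### 4.1 Local convexification and branching

We first describe a broad class of bounding procedures. Consider a binary tree in which each inner node branches on the sense of one sensitive cell. Call a function of $z$ *$d$-local* if it is a sum of arbitrary functions, each depending on at most $d$ cells. A *certificate of order $d$* for the bound $\beta$ at a leaf is an identity

$$\sum_ew_ez_e^2-\beta=\sum_jh_j(z)^2, \tag{10}$$

where the $h_j$ are $d$-local, and equality is required only at protected tables with the senses fixed at that leaf. The tree *proves* the bound $\beta$ if every leaf has such a certificate.

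A nonnegative function of $d$ cells is the square of a $d$-local function. Thus (10) covers all nonnegative combinations of valid inequalities that involve at most $d$ cells each, including those describing their exact convex hull. It also covers the dual solutions of PR and of (2), with $d=1$, and those of the hierarchy of Lasserre (2001), with $d$ proportional to the level.

**Theorem 3** *There are arbitrarily large two-way instances, with fixed totals and fixed zero cells, as follows.*

*(a) $\mathrm{OPT}/\mathrm{SDP}=\Omega(s/\log^2 s)$. More generally, for each fixed $d$ there are instances on which root certificates of order $d$ leave a gap $\Omega_d(s/\log^2 s)$.*

*(b) For every $\varepsilon>0$ there are $\eta>0$ and instances on which no tree with at most $2^{s^\eta}$ leaves and certificates of order at most $s^\eta$ proves a bound above $\mathrm{OPT}/s^{1-\varepsilon}$.*

A *pseudo-expectation of degree $D$* is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $D$ on $\{-1,1\}^n$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le D/2$. We use the following result of Grigoriev (2001) and Schoenebeck (2008).

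> There is $\alpha>0$ such that, for all large $n$, some unsatisfiable formula with $n$ variables and $O(n)$ three-literal clauses has a pseudo-expectation of degree at least $\alpha n$ with $\tilde{\mathbb E}u_C=0$ for every clause $C$.

*Proof of Theorem 3.* Take such a formula, with a pseudo-expectation of degree $D$, and consider $G(\varphi,k)$. We claim that a tree with $\Lambda$ leaves and certificates of order $d\ge1$ proves at most $9m$, provided that

$$D\ge12d+2\log\Lambda. \tag{11}$$

We use two consequences of positivity. First, a nonnegative function of three variables is the square of a polynomial of degree at most three, so its pseudo-expectation is nonnegative. By Lemma 2(a), $\tilde{\mathbb E}u_C=0$ for all $C$ then implies

$$\tilde{\mathbb E}\,z_e(x)^2\le9c_e^2\quad\text{for all } e. \tag{12}$$

Second, let $u$ be a $0/1$-valued function with $\tilde{\mathbb E}u=0$. The Cauchy–Schwarz inequality gives $\tilde{\mathbb E}[ug]=0$ whenever $u$ and $g$ have at most half the degree of $\tilde{\mathbb E}$.

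We descend the tree in the manner of a Prover–Delayer argument (Pudlák and Impagliazzo 2000). Suppose that the current node branches on a step of variable $i$. If $\tilde{\mathbb E}x_i=\xi\in\{-1,1\}$, go to the child with sense $\xi$. This includes $i=0$. Otherwise go to a child with the fewest leaves below it, say with sense $\xi$, and replace $\tilde{\mathbb E}$ by

$$g\mapsto\frac{\tilde{\mathbb E}[(1+\xi x_i)g]}{\tilde{\mathbb E}[1+\xi x_i]}.$$

This is a pseudo-expectation whose degree is smaller by two, and it gives $x_i$ the value $\xi$. By the second fact, it preserves the equations $\tilde{\mathbb E}u_C=0$ and all earlier equations $\tilde{\mathbb E}x_j=\pm1$. Each replacement at least halves the number of leaves below the current node. By (11), we reach a leaf with degree at least $12d$.

The path to this leaf defines a nonempty subcube, by equations $x_i=\xi_i$ for which $\tilde{\mathbb E}x_i=\xi_i$. For $x$ in this subcube, $z(x)$ is protected and has the senses fixed at the leaf. Each $h_j(z(x))$ has degree at most $3d$. Hence

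$$g(x)=\sum_ew_ez_e(x)^2-\beta-\sum_jh_j(z(x))^2$$

has degree at most $6d$ and vanishes on the subcube. Substituting $x_i=\xi_i$ changes a polynomial by a multiple of $(1-\xi_ix_i)/2$. By the second fact, this does not change its pseudo-expectation. Therefore $\tilde{\mathbb E}g=0$, and (12) gives $\beta\le9m$. This proves the claim.

For (a), fix one formula with $D\ge12d$ and let $k$ grow. The result follows from (8) and (9). For (2) itself, the matrix

$$X=\tilde{\mathbb E}\big[z(x)z(x)^T\big] \tag{13}$$

is positive semidefinite and satisfies $AX=0$. By the first fact, $X_{ee}\ge p_e^2$ on sensitive arcs. By (12), its objective value is at most $9m$.

For (b), assume $\varepsilon<1$ and take $k=\lceil(3/\varepsilon)\log M\rceil$. Then $M^2\le s^{2\varepsilon/3}$, so the ratio (9) exceeds $s^{1-\varepsilon}$ for large $n$. Also $s=n^{O(1/\varepsilon)}$, so $D\ge14s^\eta$ for a suitable $\eta>0$. Thus (11) holds. ∎

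### 4.2 Arbitrary compact formulations

A reformulation might use auxiliary variables or inequalities involving many cells, and so escape Theorem 3. We now allow both.

Fix the table structure, the sensitive cells and their levels. A *formulation of size $r$* is a set $K\subseteq\mathbb R^E$ with two properties:

- it is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices;

- it contains $(z_e^2)_{e\in E}$ for every protected $z$.

Its bound for the weights $w$ is $\inf_{v\in K}w^Tv$. The set $K$ may depend arbitrarily on the structure and the levels, but not on $w$. Linear, convex quadratic and second-order cone constraints can all be expressed in this way with polynomial overhead. Examples include (2), (R_2), and PR strengthened by any polynomial number of valid linear or conic inequalities that do not depend on $w$.

**Theorem 4** *There is a sequence of two-way table structures, with fixed totals, fixed zero cells, given levels and $m=\Theta(s)\to\infty$, with the following property. For each $a\ge1$ and all sufficiently large members of the sequence, every formulation of size at most $s^a$ has gap at least $s^{1/8}$ for some positive weights.*

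The *psd rank* of a nonnegative matrix $B$ is the least $r$ such that $B_{Ix}=\operatorname{tr}(U_IV_x)$ for positive semidefinite $r\times r$ matrices $U_I$ and $V_x$. It is subadditive, and equals one for a nonzero nonnegative matrix of rank one.

We use the following form of Theorem 3.8 of Lee et al. (2015). Let $f:\{-1,1\}^\nu\to[0,1]$ satisfy $\tilde{\mathbb E}f<-\delta$, where $0<\delta\le1$ and $\tilde{\mathbb E}$ has degree $D$. Let $\rho$ be the maximum absolute value of a density representing $\tilde{\mathbb E}$ with respect to the uniform measure. For $n\ge2\nu$, consider the matrix $f(x_I)$, indexed by the $\nu$-subsets $I$ of $\{1,\dots,n\}$ and the points $x\in\{-1,1\}^n$. Its psd rank is at least

$$\Big(\frac{\kappa\,\delta n}{D\nu^2\rho\log n}\Big)^{D/4}\Big(\frac{\delta}{\rho}\Big)^{3/2}\sqrt{\mathbb Ef}, \tag{14}$$

where $\kappa>0$ is an absolute constant and $\mathbb E$ is the uniform average.

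*Proof of Theorem 4.* Apply the construction of Section 3 to the formula containing all $8\binom n3$ clauses, with $k=\lceil3.9\log n\rceil$. Then

$$s,\,m=\Theta(n^{6.9}\log n),\qquad \gamma:=\frac{9m}{16N^2}=\Theta(n^{-0.9}\log n).$$

Choose an even $D\ge6$ with $D/40-1.35>7a$. Fix an unsatisfiable formula $\psi$, with $\nu$ variables and $M_0$ distinct clauses, that has a pseudo-expectation of degree $D$ vanishing on each $u_C$. Let $u$ count its violated clauses, so that $u\ge1$ and $\tilde{\mathbb E}u=0$.

For each $\nu$-subset $I$, let $\psi_I$ be the copy of $\psi$ on the variables in $I$. Define weights $w^I$ as follows. The slacks of clauses outside $\psi_I$ have weight $1/(2N^2)$, and all other arcs have weight $c_e^{-2}$. By Lemma 2(b), the optimum for $w^I$ is at least $N^2/4$.

Suppose that a formulation of size $r\le s^a$ has bound at least $18m$ for every $I$. Then the matrix

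$$B_{Ix}=\sum_ew^I_ez_e(x)^2-18m$$

has psd rank at most $r+1$, by the usual factorization argument (Gouveia et al. 2013). Indeed, restrict the cone to its smallest face containing the affine section, so that strong duality holds. On this section, each affine function $(w^I)^Tv-18m$ equals $\operatorname{tr}(U_IV)+\lambda_I$, with $U_I\succeq0$ and $\lambda_I\ge0$. It remains to take for $V=V_x$ a preimage of $(z_e(x)^2)_e$.

Next define

$$B^e_{Ix}=9-w^I_ez_e(x)^2+\begin{cases}16N^2u_C(x)&\text{if } e=b_C\text{ and } C\in\psi_I,\\ 0&\text{otherwise.}\end{cases}$$

By Lemma 2(a), each $B^e$ is nonnegative. It has at most two distinct rows, so its psd rank is at most two. Adding these matrices gives

$$B_{Ix}+\sum_eB^e_{Ix}=16N^2\big(u(x_I)-\gamma\big).$$

Thus, for $f=(u-\gamma)/M_0$, the matrix $f(x_I)$ has psd rank at most $r+1+2m=O(n^{7a})$.

For large $n$ we have $1/(2M_0)\le f\le1$ and $\tilde{\mathbb E}f=-\gamma/M_0$. Apply (14) with $\delta=\gamma/(2M_0)$. Since $D$, $\nu$, $\rho$ and $M_0$ do not depend on $n$, the psd rank is $\Omega(n^{D/40-1.35})$. This is a contradiction.

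Hence the bound is below $18m$ for some $I$. The gap for $w^I$ exceeds $N^2/(72m)=1/(128\gamma)$, which is larger than $s^{1/8}$ for large $n$ because $6.9/8<0.9$. ∎

The constraints (3) do not depend on the weights. So Theorem 1(a) shows that the analogue of Theorem 4 for the L_1 distance is false.

### 4.3 Approximation algorithms

The same instances limit methods that do not rely on convex relaxations.

**Theorem 5** *Consider feasible two-way instances with fixed totals, fixed zero cells and symmetric levels, and fix $\varepsilon>0$.*

*(a) It is NP-hard to approximate (1) within $s^{1-\varepsilon}$. This holds even with $\chi^2$ weights and levels $p_e=\theta a_e$, for any fixed rational $\theta>0$.*

*(b) For each fixed $1<q\le\infty$, it is NP-hard to approximate the minimum L_q distance within $m^{1-1/q-\varepsilon}$.*

*Proof.* Assume $\varepsilon<1$. Given a formula with $M$ clauses, take $k=\lceil(3/\varepsilon)\log M\rceil$. The graph has polynomial size, and so does its $\chi^2$ version. Part (a) follows from (8) and (9).

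For (b), Lemma 2 shows that the minimum distance is at most $3m^{1/q}$ if the formula is satisfiable, and at least $N/2$ otherwise. By (6), the ratio is $\Omega(m^{1-1/q}/(Mk))$. It exceeds $m^{1-1/q-\varepsilon}$ for large $M$. ∎

By Theorem 1, neither exponent can be increased unless P = NP.

### 4.4 About the utility of protected data

An admissible vector $t$ gives intervals within which each sensitive cell can be protected separately. CTA must protect all of them in one table, and this can be far more damaging.

**Corollary 6** *For any table and admissible $t$, there is a protected table with $|z|\le s\,t$. There are two-way tables, with fixed totals and fixed zero cells, and admissible vectors $t>0$ such that every protected table has $\max_e|z_e|/t_e=\Omega(s/\log s)$.*

*Proof.* The upper bound is an instance of the plank theorem of Ball (1991). This says that, for any $s$ unit functionals on a finite-dimensional normed space, some point of the unit ball gives each an absolute value of at least $1/s$. Apply it to the space whose unit ball is $\{z:Az=0,\ |z|\le t\}$. By (3), the functional $z_e$ has norm at least $p_e$.

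For the lower bound, use a fixed formula as in Theorem 3(a). By (4), (12) and (13), the vector $t=3c$ is admissible. Lemma 2(b) gives $|z_e|\ge Nt_e/6$ on some arc, and $N=\Omega(s/\log s)$ by (6). ∎

Thus Seymour's constant bound has no analogue for general levels and capacities. The bound that Ball's theorem gives for arbitrary linear relations is already attained on networks, up to a logarithm.

## 5 Conclusions

For two-way tables with symmetric levels and no cell bounds, the semidefinite relaxation has essentially the best worst-case gap that a polynomial-time method can achieve unless P = NP. This gap is linear in the number of sensitive cells, up to logarithmic factors. Local convexification and limited branching do not improve its exponent, and no compact weight-independent formulation brings it below a fixed power of $s$. The L_1 distance has no such obstruction.

These are worst-case statements, and they do not question the value of PR on typical data. They do indicate which features a positive result must exploit. One is freedom in the totals. Suppose that all totals of a nonnegative two-way table are adjustable, the weights are $\chi^2$, and only inner cells are sensitive. Raising each sensitive cell by its level then costs at most four times the PR bound, by the Cauchy–Schwarz inequality applied to each total. Another feature is the spread of the levels, which is a power of $s$ in our instances.

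Three questions remain open here: the behavior of network tables with equal levels, the best exponent in Theorem 4, and the exact power of the logarithm in Theorem 3(a).

## Appendix. Proof of Theorem 1.

We use three published results.

- Every bridgeless graph, with any orientation, has an integer circulation with $1\le|f_e|\le5$ on all arcs (Seymour 1981). It can be found in polynomial time (Younger 1983).

- Suppose that $x\in[0,1]^E$ gives total value at least two to every cut separating one of some given pairs of nodes. For nonnegative costs, one can find in polynomial time a subgraph containing two edge-disjoint paths for each pair, at no more than twice the cost of $x$ (Jain 2001).

- For a weighted graph on $n$ nodes with Laplacian $\mathcal L$, one can find in polynomial time a weighted graph with $O(n)$ edges whose Laplacian satisfies $\mathcal L\preceq\mathcal L'\preceq2\mathcal L$ (Batson et al. 2012).

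Nowhere-zero flows were used in a related way, for unit levels, by Chandrasekaran et al. (2025).

*Part (a).* Compute an admissible $t$ within a factor two of the value of (R_q). Put $\omega_f=c_f^{-q}$ for finite $q$, and $\omega_f=1$ for $q=\infty$. By (3), each $e\in\mathcal S$ satisfies $t_e\ge p_e$, and every cut $\Gamma$ containing $e$ satisfies

$$\sum_{f\in\Gamma\setminus\{e\}}t_f\ge p_e. \tag{15}$$

For each integer $j$, let $P_j=8^j$ and $\mathcal S_j=\{e\in\mathcal S:P_j/8<p_e\le P_j\}$. For each nonempty class define

$$E_j=\{f:t_f\ge P_j/(16m)\},\qquad x^j_f=\min\{1,16t_f/P_j\}\quad f\in E_j.$$

Then $\mathcal S_j\subseteq E_j$, and $x^j_e=1$ on $\mathcal S_j$. The arcs outside $E_j$ have total $t$-value less than $P_j/16$. By (15), every cut containing $e\in\mathcal S_j$ has $t$-value at least $P_j/16$ on $E_j\setminus\{e\}$. Its $x^j$-value is therefore at least two.

Apply Jain's theorem in $E_j$ to the endpoints of the arcs of $\mathcal S_j$, and add $\mathcal S_j$ to the result. Every arc of $\mathcal S_j$ now lies on a cycle. Deleting the bridges leaves a bridgeless subgraph $H_j$ with

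$$\mathcal S_j\subseteq H_j\subseteq E_j,\qquad \sum_{f\in H_j}\omega_f\le3\sum_{f\in E_j}\omega_fx^j_f.$$

Let $g^j$ be a circulation given by Seymour's theorem on $H_j$, extended by zero, and put

$$z=4\sum_jP_jg^j.$$

If $j$ is the largest index with $f\in H_j$, the smaller indices contribute at most $4\cdot5P_j/7$ to $|z_f|$. Hence

$$P_j\le|z_f|\le23P_j.$$

The left inequality shows that $z$ is protected. The right one gives $|z_f|\le368\,m\,t_f$, which settles $q=\infty$. For finite $q$, it gives

$$\sum_f\omega_f|z_f|^q\le3\cdot23^q\sum_f\omega_f\sum_{j:\,P_j\le16mt_f}P_j^q\min\{1,16t_f/P_j\}. \tag{16}$$

For $q>1$, the inner sum is bounded by a geometric series and is $O_q(m^{q-1}t_f^q)$. For $q=1$, the terms with $P_j\le16t_f$ sum to $O(t_f)$. There are $O(\log m)$ other terms, each equal to $16t_f$. Taking $q$-th roots proves (a).

*Part (b).* Let $T$ be the set of endpoints of the sensitive arcs, so that $|T|\le2s$. Regard the non-sensitive arcs as an electrical network with resistances $w_e$. Eliminate its nodes outside $T$ by a Schur complement, obtaining a Laplacian $\mathcal L$ on $T$. A demand vector $b$ supported on $T$ can be routed through the non-sensitive arcs exactly when it lies in the range of $\mathcal L$. The least quadratic cost of doing so is $b^T\mathcal L^+b$.

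Replace the non-sensitive arcs by the sparse graph with Laplacian $\mathcal L'$. The new network has $O(s)$ arcs, and the same demands can be routed in it. Moreover,

$$b^T\mathcal L'^+b\le b^T\mathcal L^+b\le2\,b^T\mathcal L'^+b. \tag{17}$$

Any feasible $X$ in (2) is a sum of matrices $zz^T$ with $Az=0$. In each summand, keep the sensitive components and reroute the rest optimally in the new network. By (17), this gives a feasible semidefinite solution of no greater cost. By (4), the squared value of (R_2) in the new network is at most the original SDP.

Part (a), applied to the new network, now gives a protected circulation of cost $O(s)\cdot\mathrm{SDP}$. Keep its sensitive components and route the resulting demands optimally in the original network. By (17), this at most doubles the cost. ∎
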